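# Reassigning Supply Information Between Two Lenders Can Multiply Both Payoffs by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dynamic lending game of Atanasov, Mallmann-Trenn and Ventre with two lenders who own $m>k$ reusable units. Exactly one lender observes its rival's available supply, and we ask how much the choice of that lender can change payoffs in pure stationary equilibria. Total payoff can change by at most the ratio $\Lambda$ of the highest to the lowest permitted fee. For all unequal supplies and every $\Lambda>2$, suitably chosen fees and demand approach this bound, in either direction and for both lenders at once. The construction needs two consecutive fees whose ratio is close to one half, and we show that this is necessary. If all consecutive ratios are at least $(1+\varepsilon)/2$ and both regimes have equilibria, the factor is bounded in terms of $\varepsilon$ and the supplies. For supplies $(m,1)$ its worst case has order exactly $1/\varepsilon$. For such fees, as demand vanishes, informing the larger lender rather than the smaller multiplies total payoff by a factor between $1$ and $1+k/4$. The constant $1+k/4$ is sharp when $m=k+1$.

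## 1 Introduction

Suppose a platform hosts two lenders of unequal size and shows one of them how many units its rival has left. This choice does not affect how many borrowers are served, but it can affect what they pay. Atanasov, Mallmann-Trenn and Ventre [1] show that informing the smaller lender can give a higher total payoff than informing the larger, and can even benefit both. In their example of a mutual benefit, the lenders gain about 2% and 34%. We determine how far such gains can be pushed.

**Our contribution.** All results concern two lenders and pure stationary equilibria. As in [1], a regime is evaluated at its equilibrium of highest total payoff.

*Notation.* Lender 1 owns $m$ units and lender 2 owns $k<m$. In regime $AO$ only lender 1 is informed, and in $OA$ only lender 2. A fee set is *$\varepsilon$-dense* if the ratio of any two consecutive fees, lower to higher, is at least $(1+\varepsilon)/2$.

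1. For all $m>k$ and every fee spread $\Lambda>2$, there are games in which moving from $AO$ to $OA$ multiplies each lender's payoff by almost $\Lambda$. There are also games in which the opposite move does so. No larger factor is possible for total payoff (Theorem 1).

2. Suppose fees are $\varepsilon$-dense and both regimes have equilibria. As demand vanishes, the ratio of total payoff under $AO$ to that under $OA$ lies between $1$ and $1+k/4$. For $m=k+1$ and patient lenders, ordinary geometric fee grids approach the upper value (Theorem 2).

3. Over all rates and all $\varepsilon$-dense fee sets for which both regimes have equilibria, the worst ratio in either direction has order between $\varepsilon^{-1/k}$ and $\varepsilon^{-k}$. For the supplies $(m,1)$ of [1, Theorem 1], it therefore has order exactly $1/\varepsilon$ (Theorem 3).

The two directions thus differ at low demand. An advantage for $OA$ that does not vanish requires consecutive fees whose ratio approaches one half or falls below it. An advantage for $AO$ that grows linearly in $k$ appears on standard grids.

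**Related literature.** The model, the invariance of total lending and the comparison of $AO$ with $OA$ come from [1]. That paper establishes strict payoff inequalities and maps their size numerically for supplies $(2,1)$. It does not study worst-case ratios.

For supplies that do not return, Dudey [2] and Martínez-de-Albéniz and Talluri [5] show that a seller may let its rival sell out first, at prices equal to its own value of waiting. Our $AO$ equilibrium in Theorem 2 adapts their mechanism to returning units and an uninformed rival. Garcia, Janssen and Shopova [3] show that disclosing private capacities can raise profits in a model with a sales deadline. Rong, Qin and An [7] compute approximate equilibria for competing providers of reusable resources.

We use light-traffic expansions, a standard queueing technique [6]. We also use a standard identity for comparing policies [4], a version of which appears in [1, Appendix A.2].

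## 2 Model

### 2.1 Lenders and information

Supplies are $(c_1,c_2)=(m,k)$ with $m>k\ge1$. Borrowers arrive at Poisson rate $\lambda>0$ and request one unit each. Every lender with an available unit quotes a fee from a finite set $P\subset(0,\infty)$. The lowest quote wins and is paid at booking, with ties broken by a fair coin. A borrower who finds no available unit leaves. Loans return independently at rate $\mu>0$, and payments are discounted at rate $\delta>0$.

The state $y=(y_1,y_2)$ counts outstanding loans, with $|y|=y_1+y_2$, and play starts at $y=0$. A state is *competitive* if both lenders have an available unit. A lender is *alone* if only it has one.

In either regime, $I$ denotes the informed lender and $U$ the uninformed lender. Their supplies are $n$ and $c$, so $(n,c)=(m,k)$ under $AO$ and $(n,c)=(k,m)$ under $OA$. We write $\langle i,j\rangle$ for the state in which $I$ has $i$ loans and $U$ has $j$. We call $j$ the *level* of this state, and the states $\langle0,j\rangle$ the *axis*. A strategy of $I$ assigns a fee to each state in which it is available. A strategy of $U$ assigns a fee $f(j)$ to each level $j<c$.

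By rescaling time and money, we assume throughout that
$$\mu+\delta=1,\qquad \max P=1 .$$
Let $\ell=\min P$, so that the *spread* of $P$ is $1/\ell$. Write $p^-$ and $p^+$ for the fees just below and just above $p$. For $0<\varepsilon<1$, the set $P$ is $\varepsilon$-dense if $p^-\ge(1+\varepsilon)p/2$ for every fee $p>\ell$.

### 2.2 Payoffs

Fix a strategy profile $\sigma$. Let $p_l(y)$ be lender $l$'s quote, $a_l(y)$ its probability of winning, and $V_l(y,\sigma)$ its expected discounted payoff from $y$. Let $\nu(y)$ be $\delta$ times the expected discounted time spent in $y$. Then $\nu$ is a probability distribution, and
$$v_l(\sigma):=\frac{\delta}{\lambda}V_l(0,\sigma)=\sum_y\nu(y)a_l(y)p_l(y).$$
With $e_l$ the unit vectors, the balance equation at $y\ne0$ is
$$\big(\delta+|y|\mu+\lambda\mathbf 1_{|y|<m+k}\big)\nu(y)=\lambda\sum_l a_l(y-e_l)\nu(y-e_l)+\mu\sum_l(y_l+1)\nu(y+e_l),\tag{1}$$
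where terms outside the state space are omitted. Every $\nu(y)$ is positive, since all units can be lent and any subset can then return.

### 2.3 Equilibrium

An *equilibrium* is a profile at which no lender can raise $v_l$ by changing its strategy. If regime $R$ has equilibria, $\pi^R$ denotes their highest total payoff.

At a competitive state, lender $l$'s opportunity cost of winning is
$$d_l(y)=V_l(y+e_{3-l},\sigma)-V_l(y+e_l,\sigma).$$
Suppose $\sigma'$ differs from $\sigma$ only in $l$'s strategy, and mark its quantities with primes. Subtracting the linear systems for the two value functions gives
$$v_l(\sigma')-v_l(\sigma)=\sum_y\nu'(y)\Delta(y).\tag{2}$$
Here $\Delta=a_l'(p_l'-d_l)-a_l(p_l-d_l)$ at competitive states, $\Delta=p_l'-p_l$ when $l$ is alone, and $\Delta=0$ otherwise.

By (2), a strategy of $I$ is a best response exactly when it quotes $1$ when alone and maximises $a_I(p_I-d_I)$ at each competitive state. Against a quote $p$, a lender may *undercut*, *match*, or *concede* by quoting more. For $p>\ell$, matching is at least as good as the best undercut exactly when
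$$d_l(y)\ge 2p^--p.\tag{3}$$

## 3 Results

We begin with three estimates, proved in Appendix A. The symbols $O$, $\gtrsim$ and $\asymp$ refer to small $\lambda$, and their constants depend only on $(m,k)$ unless stated otherwise. The relation $a\asymp b$ includes the assertion that $a$ is positive. Define
$$W_t=\prod_{s=1}^t\frac{\lambda}{\delta+s\mu},\qquad T_t=\sum_{|y|\ge t}\nu(y).$$
Since $1\le\delta+s\mu\le s$, we have $W_t\asymp\lambda^t$ and $W_{t+1}\le\lambda W_t$.

**Lemma 1 (State times).** *The law of the process $|y|$ does not depend on the profile or the regime, and*
$$\lambda(T_{t-1}-T_t)=t\mu(T_t-T_{t+1})+\delta T_t\qquad(1\le t\le m+k).\tag{4}$$
*Let $A(y)$ be the probability that the first $|y|$ bookings produce state $y$ when no unit returns. Then*
$$\nu(y)=W_{|y|}A(y)+O(\lambda^{|y|+1}).$$

The first assertion is the lending invariance of [1, Lemma 1]. It implies that the total payoffs of any two profiles differ by a factor of at most the spread.

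**Lemma 2 (Value differences).** *Fix a profile and a function $g\ge0$ on states. Let $F(y)=\mathbb E_y\int_0^\infty\lambda e^{-\delta t}g(y(t))\,dt$. Let $F^\circ(y)$ be the same integral, stopped when $y(t)$ first equals $0$.*

*(a) If $|y|=|y'|$, then $F(y)-F(y')=F^\circ(y)-F^\circ(y')$.*

*(b) We have $F^\circ=O(\lambda\max g)$. Replacing $y(t)$ by the process without arrivals changes $F^\circ$ by $O(\lambda^2\max g)$.*

*(c) Suppose the lenders tie at all competitive states. Suppose also that $g\in[1/4,1]$ when lender $l$'s rival is alone, and $g=0$ elsewhere. Then $F(y+e_l)-F(y+e_{3-l})\asymp\lambda^{c_l-y_l}$ at every competitive $y$.*

Taking $g=a_lp_l$ shows that $|d_l|=O(\lambda)$ under every profile.

Now suppose that the lenders tie at all competitive states, and let $N_l(y)$ be lender $l$'s expected discounted number of bookings. Since $N_1+N_2$ depends only on $|y|$, the quantity
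$$d(y)=N_l(y+e_{3-l})-N_l(y+e_l)$$
is the same for both lenders.

**Lemma 3 (Opportunity costs under ties).** *We have $d(0)\asymp\lambda^k$, and $d(0)\ge\lambda/(2+\lambda)$ if $k=1$. At every competitive state $\langle i,j\rangle\neq0$,*
$$d\langle i,j\rangle-d(0)\asymp\mathbf 1_{i\ge1}\lambda^{n-i}+\mathbf 1_{j\ge1}\lambda^{c-j}.$$

### 3.1 Arbitrary fee sets

The spread bound can be approached in both directions, whatever the unequal supplies.

**Theorem 1 (The whole fee range).** *Fix $m>k\ge1$, $\mu,\delta>0$, $\Lambda>2$ and $\eta>0$. Let $(R,R')$ be $(OA,AO)$ or $(AO,OA)$. There are a fee set of spread $\Lambda$ and an arrival rate for which both regimes have equilibria, $R$ has a unique equilibrium $\sigma^*$ of highest total payoff, and*
$$V_l(0,\sigma^*)>(\Lambda-\eta)\,V_l(0,\sigma')\qquad(l=1,2)$$
*for every equilibrium $\sigma'$ of $R'$. The existence claims and inequalities persist under small changes to the rates and fees.*

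The construction places one high fee $q$ above a gap, so that matching $q$ and undercutting it are almost equally good. Information determines whether a tie at $q$ survives. If it does not, nothing stops the opening quote from falling to $\ell$.

Choose
$$(\gamma,\xi)=\begin{cases}(\lambda^{1/4},\ \lambda^{m+1/2}),&R=OA,\\ (\lambda^{3/2},\ \lambda^{m+5/4}),&R=AO,\end{cases}$$
and put
$$q=1-\gamma,\qquad \theta=q\,d(0)+\xi,\qquad r=\frac{q+\theta}{2}.$$
Let $P$ consist of $1$, $q$ and a sequence of fees from $r$ down to $\ell\le r$ with consecutive ratios at least $2/3$. Thus $q\to1$ and $r\to1/2$ as $\lambda\to0$, and the threshold in (3) for matching $q$ is $\theta$.

**Proposition 1 (Two levels of equilibrium fees).** *Fix $m>k$ and $\mu,\delta>0$. There is a constant $L$ such that the following hold for all small $\lambda$ and all such fee sets with $\ell\ge L\lambda$.*

- *Both regimes have a strict equilibrium in which both lenders quote $\ell$ at state $0$.*
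- *Under $R'$, every equilibrium has these quotes at $0$.*
- *Under $R$, there is exactly one equilibrium without them. It is strict, and both lenders quote $q$ at $0$.*

*Proof.* Constants may also depend on $\mu$ in this proof. Take $L$ large enough that $|d_l|\le\ell/4$ under every profile. Steps 1 and 2 may require a larger $L$.

**1. An equilibrium at the lowest fee.** Let $U$ always quote $\ell$. Let $I$ match at competitive states and quote $1$ when alone. Since $d_I<\ell$, this is $I$'s unique best response.

Consider a deviation by $U$, and let $j$ be the lowest level at which it raises its quote. Then $\Delta\le0$ at competitive states, $\Delta\langle0,j\rangle\le-\ell/4$, and $\nu'\langle0,j\rangle\gtrsim\lambda^j$. Gains occur only when $U$ is alone at a level at least $j$. These states have total weight $O(\lambda^{j+1})$. By (2), the deviation strictly loses if $L$ is large.

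**2. The remaining candidates.** Take any equilibrium. Lender $I$ never concedes, because $d_I<\ell$. If $f(j)\notin\{\ell,q\}$, then $2f(j)^--f(j)\ge\ell/3>d_I$. By (3), $I$ then undercuts at every competitive state of level $j$.

Suppose $I$ undercuts somewhere on the axis, first at $\langle0,j\rangle$. Let $U$ lower its level-$j$ quote to match. Then $\Delta\langle0,j\rangle\ge\ell/4$ and $\nu'\langle0,j\rangle\gtrsim\lambda^j$. The other states of level $j$ contribute $O(\lambda^{j+1})$ to (2). This deviation is profitable if $L$ is large. Hence the lenders tie at every competitive axis state, and $f$ takes values in $\{\ell,q\}$.

Suppose now that $f(0)=q$, and that $j\ge1$ is the first level with $f(j)=\ell$. We estimate
$$d_I\langle0,j-1\rangle=V_I\langle0,j\rangle-V_I\langle1,j-1\rangle$$
using Lemma 2(a,b) with $g=a_Ip_I$.

Couple the two processes without arrivals as follows. They share $j-1$ loans of $U$. One further marked loan belongs to $U$ in the first process and to $I$ in the second. The processes agree once the marked loan returns. Until then:

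- in the first process, $g=\ell/2$ before any return and $g=q/2$ afterwards;
- in the second process, $g\ge\min\{q/2,r\}=q/2$ if $n\ge2$, and $g=0$ if $n=1$.

The marked loan has expected discounted lifetime $1$. The expected discounted time before any return is $1/(\delta+j\mu)\ge1/j$. Therefore
$$d_I\langle0,j-1\rangle\le\lambda\Big(\frac q2\mathbf 1_{n=1}-\frac{q-\ell}{2j}\Big)+O(\lambda^2).$$
Here $q-\ell\ge1/4$. If $n\ge2$, the bound is negative. If $n=1$, then $k=1$, and Lemma 3 gives $\theta\ge q\lambda/2-O(\lambda^2)$. In both cases $d_I\langle0,j-1\rangle<\theta$, which contradicts the tie at that state.

Thus every equilibrium either ties at $\ell$ in state $0$, or has $f\equiv q$ and ties at $q$ in state $0$.

**3. The informed lender's response to $f\equiv q$.** Let $\sigma^*$ be the profile in which $f\equiv q$ and $I$ matches at competitive states and quotes $1$ when alone. Under $\sigma^*$,
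$$d_U(y)=q\,d(y),\qquad d_I(y)=q\,d(y)+\gamma s(y).$$
The term $s(y)$ is the difference, between losing and winning at $y$, in $I$'s discounted number of bookings made while alone. Lemma 2(c) gives $s\langle i,j\rangle\asymp\lambda^{c-j}$. Consequently
$$d_I(y)-\theta=q\big(d(y)-d(0)\big)+\gamma s(y)-\xi .$$
This is positive at every competitive $y\ne0$, because $d(y)-d(0)\gtrsim\lambda^{m-1}$. At $y=0$, its sign depends on whether $\gamma s(0)$ exceeds $\xi$. The orders of these terms are:

| Parameters | $\xi$ | $\gamma s(0)$ under $AO$ | $\gamma s(0)$ under $OA$ |
|---|---|---|---|
| $R=OA$ | $\lambda^{m+1/2}$ | $\lambda^{k+1/4}$ | $\lambda^{m+1/4}$ |
| $R=AO$ | $\lambda^{m+5/4}$ | $\lambda^{k+3/2}$ | $\lambda^{m+3/2}$ |

Since $k\le m-1$, the sign is positive except when $R=AO$ and the regime is $OA$. In the three positive cases, $\sigma_I^*$ is the unique best response.

In the exceptional case, (2) shows that undercutting at $0$ alone improves on $\sigma^*_I$, whereas no strategy that matches at $0$ does. No equilibrium with $f\equiv q$ then exists, by Step 2.

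**4. The uninformed lender's deviations from $\sigma^*$.** A fee below $r$ gives the same allocation as $r$ and less revenue. It therefore suffices to consider deviations $f'$ with values in $\{r,q,1\}$. At a changed level, $\Delta$ is as follows.

| New quote | Competitive state $y$ | $U$ alone |
|---|---|---|
| $r$ | $\frac12\big[\xi-q(d(y)-d(0))\big]$ | $r-q$ |
| $1$ | $-\frac q2(1-d(y))$ | $\gamma$ |

If $f'$ uses the fee $1$, let $j$ be the first level at which it does. The loss at $\langle0,j\rangle$ contributes order $\lambda^j$ to (2). The gains from quoting $1$ when alone contribute $O(\lambda^{j+1})$. So the levels with quote $1$ have a negative total contribution.

At levels with quote $r$, Lemma 3 makes every term negative except $\Delta(0)=\xi/2$. Only deviations with $f'(0)=r$ remain, and there are two cases.

- If $c\ge2$ and $f'(1)=r$, then $\nu'\langle0,1\rangle\asymp\lambda$ and $-\Delta\langle0,1\rangle\asymp\lambda^{c-1}$. The loss is $\gtrsim\lambda^c$.
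- Otherwise $I$ wins at $\langle0,1\rangle$ with probability at least $1/2$, so $\nu'\langle1,1\rangle\asymp\lambda^2$. The return term in (1) gives $\nu'\langle1,0\rangle\gtrsim\lambda^2$. Also $-\Delta\langle1,0\rangle\asymp\lambda^{n-1}$, including when $n=1$ and $U$ is alone there. The loss is $\gtrsim\lambda^{n+1}$.

The loss is thus $\gtrsim\lambda^m$ under $OA$ and $\gtrsim\lambda^{m+1}$ under $AO$. In regime $R$ it exceeds $\xi$. Together with Step 3, this makes $\sigma^*$ a strict equilibrium of $R$.

It remains to exclude $\sigma^*$ when $R=OA$ and the regime is $AO$. Let $U$ quote $r$ at level $0$ only. For $1\le i\le m$ we then have $A'\langle i,0\rangle=0$. Hence $\nu'\langle i,0\rangle=O(\lambda^{i+1})$, while $|\Delta\langle i,0\rangle|=O(\lambda^{m-i})$. The total gain is
$$\tfrac12\nu'(0)\lambda^{m+1/2}-O(\lambda^{m+1})>0.\qquad\blacksquare$$

*Proof of Theorem 1.* Apply Proposition 1 with $\ell=1/\Lambda$, which lies between $L\lambda$ and $r$ for small $\lambda$. By Lemma 1, a tie at fee $p$ in state $0$ gives $v_l=p/2+O(\lambda)$ for both lenders. So $\sigma^*$ is the selected equilibrium of $R$, and both payoff ratios tend to $\Lambda$.

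Payoffs are continuous in the rates and fees, and there are finitely many profiles. Small changes therefore preserve strict equilibria and create no new equilibria. ∎

### 3.2 Dense fee sets at low demand

The previous construction used a ratio $r/q$ that tends to one half. If all consecutive ratios stay a fixed amount above one half, the low-demand comparison becomes one-sided.

**Theorem 2 (The factor $1+k/4$).**

*(a) For $m>k\ge1$ there are constants $\kappa,K>0$, depending only on $(m,k)$, with the following property. If $P$ is $\varepsilon$-dense, $\lambda\le\kappa\varepsilon$ and both regimes have equilibria, then*
$$1-K\frac\lambda\varepsilon\le\frac{\pi^{AO}}{\pi^{OA}}\le1+\frac k4+K\frac\lambda\varepsilon .$$

*(b) Let $m=k+1$, $\alpha\in(1/2,1)$ and $\eta>0$, and fix a sufficiently small $\delta$. For all large $N$, the fee set $\{1,\alpha,\dots,\alpha^N\}$ admits an open interval of arrival rates on which both regimes have equilibria and*
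$$\frac{\pi^{AO}}{\pi^{OA}}\ge1+\frac{\alpha k}{4}-\eta .$$
*These arrival rates tend to $0$ as $N\to\infty$.*

Letting $\alpha\to1$ shows that, for $m=k+1$, the constant $1+k/4$ cannot be lowered for any $\varepsilon$. A single permitted fee attains the lower value $1$.

*Proof.* We take $\kappa$ small throughout.

**1. Reduction to the axis.** Fix an equilibrium of either regime. Put $f(c)=1$ and
$$M=\max_{0\le j\le c}W_jf(j).$$
Consider any profile in which $U$ quotes at most $f(j)$ at each level $j$ and $I$ quotes $1$ when alone. A booking at level $j$ then pays at most $f(j)$.

For $j<c$, let $b_j$ be $U$'s probability of winning at $\langle0,j\rangle$. Let $u_j$ be $W_j$ times the fee paid there. Starting from $X_c=0$ and $Y_c=W_c$, define
$$X_j=b_j(u_j+X_{j+1}),\qquad Y_j=(1-b_j)u_j+b_jY_{j+1}.\tag{5}$$
By Lemma 1, the states off the axis and the error terms on it contribute $O(\lambda M)$. Thus
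$$v_U=X_0+O(\lambda M),\qquad v_I=Y_0+O(\lambda M).\tag{6}$$

**2. Fees along the axis.** Call level $j$ *reached* if $A_j=b_0\cdots b_{j-1}$ is positive, in which case $A_j\ge2^{-c}$. Changing a quote at $\langle0,j\rangle$ changes $X_0$ and $Y_0$ by $A_j$ times the changes in $X_j$ and $Y_j$. Put $e=\lambda M/\varepsilon$. At a reached level $j<c$, equilibrium and (6) give the following bounds.

- If $b_j=0$, then $U$ can match and raise $X_j$ by at least $u_j/2$. So $u_j=O(e)$.
- If the lenders tie above $\ell$, then $U$ can undercut and raise $X_j$ by at least $\varepsilon u_j/2$. So $u_j=O(e)$.
- If they tie at $\ell$ and $j\ge1$, then $u_j=W_j\ell\le\lambda M$.
- If $b_j=1$, then $I$ can match and change $Y_j$ by $(u_j-Y_{j+1})/2$. So $u_j\le Y_{j+1}+O(e)$.

Backward induction gives
$$u_j,\,Y_j\le W_c+O(e)$$
at every reached level $1\le j<c$. The same holds at level $0$ unless the lenders tie at $\ell$ there. In all cases, $Y_0\le\ell/2+W_c+O(e)$.

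To bound $M$, let level $j^*$ attain it. Lender $I$ can quote $1$ on the axis below $j^*$ and $f(j^*)$ at $\langle0,j^*\rangle$. This gives $Y_0\ge2^{-c-1}M$. Hence
$$2^{-c-1}M\le\ell/2+W_c+O(\lambda M/\varepsilon),$$
and so $M=O(\ell+W_c)$.

Write $E=(\lambda/\varepsilon)(\ell+W_c)$. Since $X_0+Y_0=\sum_{j<c}A_ju_j+A_cW_c$, one of two alternatives holds.

(i) The lenders tie at $\ell$ in state $0$, and
$$v_U\le\frac\ell2+cW_c+O(E),\qquad v_1+v_2\le\ell+\frac c2W_c+O(E).$$

(ii) We have $\ell\le W_c+O(E)$ and $v_1+v_2\le(c+1)W_c+O(E)$.

**3. Regime $OA$.** Put $w=W_k$, so that $W_c=W_m\le\lambda w$. Every profile has $v_1+v_2\ge\ell(1-O(\lambda))$.

Lender 1 can secure $w(1-O(\lambda))$ by always quoting $1$. To see this, consider the states $y=(0,t)$ with $t<k$. If lender 2 wins at all of them, then $A(0,k)=1$ and lender 1 is alone at $(0,k)$. Otherwise the lenders tie at the first remaining state, which gives lender 1 at least $W_t(1-O(\lambda))/2\ge w$.

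Alternative (ii) would give $v_1+v_2=O((\lambda/\varepsilon)(\ell+w))$, contradicting these two lower bounds. So (i) holds. Comparing its bound on $v_U$ with lender 1's guarantee yields
$$w\le\big(\tfrac12+O(\lambda/\varepsilon)\big)\ell,\qquad v_1+v_2=\big(1+O(\lambda/\varepsilon)\big)\ell.\tag{7}$$

**4. Regime $AO$.** Now $W_c=w$, and (7) rules out (ii). Alternative (i) gives
$$\ell(1-O(\lambda))\le v_1+v_2\le\ell+\frac{kw}2+O(\lambda\ell/\varepsilon)\le\Big(1+\frac k4+O(\lambda/\varepsilon)\Big)\ell .$$
Dividing by the total in (7) proves (a).

**5. Sharpness.** Let $m=k+1$, $\ell=\alpha^N$, and fix a small $\zeta>0$. For $0\le j\le k$,
$$\frac{2^jW_{j+k}}{W_jW_k}=\prod_{t=1}^j\frac{2(\delta+t\mu)}{\delta+(k+t)\mu}\le1+\zeta\tag{8}$$
when $\delta$ is small, because each factor tends to $2t/(k+t)\le1$. Choose $\lambda$ in the open interval defined by
$$(2+3\zeta)w<\ell<(2+4\zeta)w.\tag{9}$$
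Then $\lambda\to0$ as $N\to\infty$.

Appendix B verifies that, for large $N$, both regimes have equilibria. In the one constructed for $AO$,
$$v_1=\frac{\ell+w}2+O(\lambda w),\qquad v_2\ge\frac{\ell+\alpha(1-\zeta)(k-1)w}{2}-O(\lambda w).\tag{10}$$
Equations (7), (9) and (10) give
$$\frac{\pi^{AO}}{\pi^{OA}}\ge1+\frac{1+\alpha(1-\zeta)(k-1)}{4+8\zeta}-o(1).$$
Taking $\zeta$ small proves (b). ∎

For large $k$, most of this gain goes to the lender that loses its information. Each lender earns about $\ell/2$ under $OA$. In the $AO$ equilibrium, as $\alpha\to1$ and $\zeta\to0$, the larger lender earns $3/2$ times as much and the smaller earns $(k+1)/2$ times as much.

### 3.3 Dense fee sets at all demand levels

Fix $m>k\ge1$, and let $(R,R')$ be either ordering of the two regimes. Let $\Gamma(\varepsilon)$ be the supremum of $\pi^R/\pi^{R'}$ over all positive rates and all $\varepsilon$-dense fee sets for which both regimes have equilibria.

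**Theorem 3 (Dependence on fee spacing).** *There are constants $\kappa',K'>0$, depending only on $(m,k)$, such that*
$$\kappa'\varepsilon^{-1/k}\le\Gamma(\varepsilon)\le K'\varepsilon^{-k}\qquad(0<\varepsilon<1).$$
*In particular, $\Gamma(\varepsilon)=\Theta(1/\varepsilon)$ for supplies $(m,1)$.*

*Proof.* **1. Lower bound.** Apply Proposition 1 with $\mu=\delta=1/2$ and $\ell=L\lambda$. The selected total $v_1+v_2$ tends to $1$ under $R$ and is $O(\lambda)$ under $R'$.

All consecutive fee ratios other than $r/q$ are at least $2/3$, and
$$2r/q-1\ge d(0)\gtrsim\lambda^k .$$
For small $\varepsilon$, the set is therefore $\varepsilon$-dense when $\lambda$ is a suitable constant multiple of $\varepsilon^{1/k}$. For $\varepsilon$ bounded away from zero, a single fee gives $\Gamma(\varepsilon)\ge1$, which suffices.

**2. Upper bound.** Decrease $\kappa$ in Theorem 2(a) so that $K\kappa\le1/2$. That theorem bounds the ratio by a constant when $\lambda\le\kappa\varepsilon$. Suppose instead that $\lambda>\kappa\varepsilon$.

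Multiplying (1) by $y_l$ and summing gives $\lambda\sum_y\nu(y)a_l(y)=\sum_y\nu(y)y_l$. Every profile therefore has
$$v_1+v_2\le(m+k)T_1/\lambda .$$
Since $y_1\ge1$ whenever $|y|\ge k+1$, lender 1 secures $v_1\ge T_{k+1}/\lambda$ by always quoting $1$.

The right side of (4) is at most $tT_t$, so $T_t\ge\lambda T_{t-1}/(\lambda+t)$. The ratio of any two equilibrium totals is thus at most
$$(m+k)\frac{T_1}{T_{k+1}}\le(m+k)\Big(1+\frac{k+1}{\lambda}\Big)^k=O(\varepsilon^{-k}).\qquad\blacksquare$$

## 4 Conclusion and Future Work

With two unequal lenders, the choice of whom to inform can move almost all discounted lending from the lowest fee to almost the highest, in either direction. Such examples use carefully spaced fees and narrow parameter ranges. For fixed supplies, keeping consecutive fee ratios a fixed amount above one half bounds the effect at every demand level where both regimes have equilibria. As demand vanishes, only the advantage of informing the larger lender can then remain, and its factor is at most $1+k/4$.

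The exponents in Theorem 3 do not match for $k\ge2$. We also leave open the sharp low-demand constant for $m>k+1$, and the worst case when only two fees are permitted.

## Appendix A. State Times and Opportunity Costs: Proofs

### A.1 Lemma 1

Under every profile, $|y|$ rises at rate $\lambda$ while it is below $m+k$, and falls at rate $|y|\mu$. This proves invariance. Summing (1) over $|y|\ge t$ gives (4).

The right side of (4) is at least $T_t-T_{t+1}$. Hence $T_t-T_{t+1}\le\lambda^t$ by induction, and $\nu(0)=1-O(\lambda)$. For $y\neq0$, equation (1) now gives
$$\nu(y)=\frac{\lambda}{\delta+|y|\mu}\sum_la_l(y-e_l)\nu(y-e_l)+O(\lambda^{|y|+1}).$$
Since $A(y)=\sum_la_l(y-e_l)A(y-e_l)$, induction on $|y|$ completes the proof. ∎

### A.2 Lemma 2

Let $\tau$ be the hitting time of $0$. Then $F(y)=F^\circ(y)+\mathbb E_y[e^{-\delta\tau}]F(0)$. The law of $\tau$ depends only on $|y|$, which proves (a).

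Interpret discounting as termination at rate $\delta$. Then $F^\circ$ is the expected sum of $g$ over the states seen by borrowers who arrive before $\tau$ and before termination. While a loan is outstanding, the next event is an arrival with probability between $\lambda/(\lambda+m+k)$ and $\lambda$. At most $m+k$ consecutive returns empty the system. So the probability of at least $t$ such arrivals is at most $((m+k)\lambda)^t$.

This gives the first bound in (b). It also shows that arrivals after the first contribute $O(\lambda^2\max g)$. The first arrival contributes
$$\lambda\,\mathbb E\int_0^\infty e^{-(\delta+\lambda)t}g(\hat y(t))\mathbf 1_{\hat y(t)\ne0}\,dt,$$
where $\hat y$ is the process without arrivals. Since $\Pr[\hat y(t)\neq0]\le(m+k)e^{-\mu t}$, removing the factor $e^{-\lambda t}$ changes this by $O(\lambda^2\max g)$. This proves (b).

For (c), put $h=c_l-y_l$. From $y+e_l$, the first $h-1$ arrivals contribute nothing, so $F^\circ(y+e_l)=O(\lambda^h)$. With probability $\gtrsim\lambda^h$, the next $h$ events are arrivals and lender $l$ wins the first $h-1$ of them. The last then finds the rival alone. Thus $F^\circ(y+e_l)\asymp\lambda^h$. From $y+e_{3-l}$ one more arrival is needed, so $F^\circ(y+e_{3-l})=O(\lambda^{h+1})$. Now apply (a). ∎

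### A.3 Lemma 3

Consider an auxiliary system in which lender 2 receives each borrower with probability $1/2$ whenever it is available. Let $\bar N(j)$ be its expected discounted number of bookings, starting with $j$ loans. Put $D_j=\bar N(j)-\bar N(j+1)$ for $j<k$, with $D_k=1$ and $D_{-1}=0$. Then
$$\delta\bar N(j)=\frac\lambda2(1-D_j)+j\mu D_{j-1}\qquad(0\le j\le k).\tag{11}$$
Subtracting consecutive equations gives
$$\Big(\delta+(j+1)\mu+\frac\lambda2\Big)D_j=\frac\lambda2D_{j+1}+j\mu D_{j-1}\qquad(0\le j<k).$$
By induction, $D_j=\rho_jD_{j+1}$, where $\rho_{-1}=0$ and
$$\rho_j=\frac{\lambda/2}{1+\lambda/2+j\mu(1-\rho_{j-1})}\asymp\lambda .$$
Hence $D_j\asymp\lambda^{k-j}$. If $k=1$, then $D_0=\lambda/(2+\lambda)$.

In the actual system with ties, lender 2's booking rate differs from the auxiliary rate only when it is alone. Subtracting (11) from the value equation for $N_2$ gives $N_2(y)=\bar N(y_2)+F(y)$, where $F$ is as in Lemma 2 with
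$$g(y)=\tfrac12(1-D_{y_2})\,\mathbf 1_{y_1=m}.$$
This $g$ satisfies the conditions of Lemma 2(c) with $l=1$. Therefore
$$d(y)=D_{y_2}+\varphi(y),\qquad \varphi(y)=F(y+e_1)-F(y+e_2)\asymp\lambda^{m-y_1}.$$
The claims about $d(0)$ follow.

If $y_2\ge1$, then $D_{y_2}-D_0\asymp\lambda^{k-y_2}$. If $y_1\ge1$, then $\varphi(y)-\varphi(0)\asymp\lambda^{m-y_1}$. If $y_1=0$, the latter difference is $O(\lambda^m)$, which is negligible beside $\lambda^{k-y_2}$. Adding the two differences proves the last claim. ∎

## Appendix B. Geometric Grids: Equilibrium Verification

Assume $m=k+1$, (8) and (9), so that $\ell\asymp w\asymp\lambda^k$. Constants here may also depend on $\alpha$ and $\zeta$.

### B.1 Regime $OA$

Let $U$, the larger lender, always quote $\ell$. Give $I$ a best response. Whenever $I$ concedes, let it quote $\ell^+=\ell/\alpha$; this choice changes no payoff. Lemma 2 gives $|d_U|=O(\lambda\ell)$.

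Consider a deviation $f'$ by $U$, and let $j\le k$ be the lowest changed level. Since $U$ wins with probability at least $1/2$ at the earlier axis states,
$$\nu'\langle0,j\rangle\ge2^{-j}W_j(1-O(\lambda)).$$
At every competitive state $\Delta=O(\ell)$, because $I$ quotes at most $\ell^+$. So competitive states other than $\langle0,j\rangle$ contribute $O(\lambda^{j+k+1})$ to (2). The states in which $U$ is alone at a level above $j$ also contribute $O(\lambda^{j+k+1})$. Only $\langle0,j\rangle$ and $\langle k,j\rangle$ remain.

If $f'(j)=\ell^+$, then
$$\Delta\langle0,j\rangle\le-\Big(1-\frac1{2\alpha}\Big)\ell+O(\lambda\ell),\qquad \Delta\langle k,j\rangle=O(\ell).$$
The first term dominates the sum in (2), so the deviation loses.

If $f'(j)>\ell^+$, then $\Delta\langle0,j\rangle\le-\ell/2+O(\lambda\ell)$ and $\Delta\langle k,j\rangle\le1$. By (8) and (9), the total gain is at most
$$-2^{-j}W_j\frac\ell2+W_{j+k}+O(\lambda^{j+k+1})\le-\frac\zeta2\,2^{-j}W_jw+O(\lambda^{j+k+1})<0 .$$
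The profile is therefore an equilibrium.

### B.2 Regime $AO$

Let $f(0)=\ell$. For $1\le j<k$, let $f(j)$ be the largest fee not exceeding $(1-\zeta)w/W_j$. This bound lies between $\ell$ and $1$ for small $\lambda$, so
$$\alpha(1-\zeta)w\le W_jf(j)\le(1-\zeta)w.\tag{12}$$
Give $I$ a best response that quotes $f(j)^+$ whenever it concedes at level $j$.

*The informed lender.* Equations (5) and (6) apply with $M\asymp w$. Conceding on the axis at all levels $1\le j<k$ gives $Y_1=w$. By (12), any other choice gives $Y_1\le w-\zeta w/2$. At level $0$, matching gives $Y_0=(\ell+Y_1)/2$ and conceding gives $Y_0=Y_1$.

Since $\ell>2w$, the best choice is to match at $0$ and concede at the later competitive axis states. Every other choice lowers $Y_0$ by at least $\zeta w/4$, which exceeds the error $O(\lambda w)$. So $I$'s best response has this form.

*The uninformed lender.* At a competitive state of level $j$, lender $I$ quotes at most $f(j)/\alpha$. Under any strategy of $U$, competitive states off the axis therefore contribute $O(\lambda w)$ to $v_U$. States in which $U$ is alone have weight $O(\lambda^m)=O(\lambda w)$. Thus $v_U=X_0+O(\lambda w)$ for every strategy of $U$, including those that raise its quotes.

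At a level $j\ge1$, the possible values of $X_j$ are as follows.

| Quote of $U$ | $X_j$ |
|---|---|
| below $f(j)$ | at most $\alpha W_jf(j)+X_{j+1}$ |
| $f(j)$ | $W_jf(j)+X_{j+1}$ |
| $f(j)/\alpha$ | $\frac1{2\alpha}W_jf(j)+\frac12X_{j+1}$ |
| higher | $0$ |

At level $0$, quoting $\ell$ gives $(\ell+X_1)/2$ and any higher quote gives $0$.

Since $1/2<\alpha<1$, backward induction shows that $f$ maximises every $X_j$. By (12), any other strategy loses $\gtrsim w$ at its first changed level $j$, where $A_j\ge1/2$. This loss exceeds the error $O(\lambda w)$, so $f$ is a best response.

The profile is an equilibrium, with
$$Y_0=\frac{\ell+w}2,\qquad X_0=\frac\ell2+\frac12\sum_{j=1}^{k-1}W_jf(j).$$
Together with (12), this proves (10). ∎
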